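\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mbf}{\mathbf}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}[1]{\lVert #1\rVert_{TV}}

\title{Non-uniform spline recovery:\\ a short proof by squared Lagrange polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of De Castro and Mijoule on the recovery of a discrete measure from noisy Chebyshev moments by TV-norm regularization. The dual certificates are given by one formula in terms of Lagrange polynomials, and they are bounded by completing a square. No derivative is interpolated, no derivative of a kernel is estimated, and every constant can be checked by hand. The separation condition, the tuning parameter and the probability are those of the original theorem. The error constants are smaller, and the assumption $m\ge128$ on the degree becomes $m\ge5$. The localization of the knots of a non-uniform spline follows.
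\end{abstract}

\noindent\textit{Keywords:} LASSO, super-resolution, non-uniform splines, dual certificate, Ingham inequality.

\section{Introduction}

\subsection{Non-uniform spline recovery}

A spline of degree $d$ on $[-1,1]$ is determined by its boundary values and by the jumps of its $d$-th derivative. Suppose that we are given the boundary values and a noisy polynomial approximation of the spline. De Castro and Mijoule \cite{DM} proved that a convex program, which involves no grid, locates every knot at which the jump is large enough, provided that the knots are well separated.

Their result is really about measures. The derivative of order $d+1$ of the spline is a finite combination of Dirac masses, and integration by parts turns the data into moments of this measure. The first $d+1$ moments are exact and the others are noisy.

\subsection{Sparse spikes deconvolution onto spaces of algebraic polynomials}

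The main theorem of \cite{DM} bounds the errors in position and in amplitude when such a measure is estimated from its moments of order at most $m$. The difficult point is to find \emph{dual certificates}. These are polynomials of degree at most $m$ that take prescribed signs on the support, and whose modulus drops below $1$ at a quadratic rate away from it.

We obtain them from ordinary Lagrange interpolation. After the change of variable $t=\cos\theta$, the nodes $\alpha$ admit Lagrange polynomials $\ell_\alpha$ of degree at most $m/4$ with $S:=\sum_\alpha\ell_\alpha^2\le2$. The polynomials $\ell_\alpha^2(2-S)$ are still equal to $1$ at one node and to $0$ at the others. They are non-negative, and their sum is
\[
S(2-S)=1-(1-S)^2\le1 .
\]
So every combination of them with coefficients $\pm1$ is bounded by $1$, whatever the slopes of the $\ell_\alpha$ at the nodes. To get the quadratic rate we use
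\[
p_\alpha(\theta)=\ell_\alpha(\theta)^2\,\big(2-S(\theta)-\psi(\theta-\alpha)\big),
\]
where $\psi$ is a small fixed polynomial of degree at most $m/2$ with a double zero at the origin. This costs nothing in degree, and the single family $(p_\alpha)$ yields all the conclusions of the theorem.

\subsection{Previous works}

The certificates of \cite{DM} are imported from Cand\`es and Fernandez-Granda \cite{CF}. There, values and derivatives are interpolated with the squared Fej\'er kernel, and the result is checked through numerical bounds on sums of translates of this kernel and of its first three derivatives. Fernandez-Granda used the same scheme to build certificates attached to a single spike \cite{F13} and to lower the required separation \cite{F16}. For trigonometric moments these works allow smaller separations than the value $5\pi/m$ of \cite{DM}, and we do not recover those improvements. The proof in \cite{DM} also relies on the Rice method and on Fenchel duality. We need none of these ingredients.

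Our passage from certificates to error bounds is a shortened form of the arguments of \cite{ADG,F13,DM}. The appeal to Bernstein's inequality comes from \cite{ADG,DM}, and the reduction of splines to measures from \cite{BDF,DM}. The cosine kernel of Lemma~\ref{lem:lagrange} is due to Ingham \cite{I}. Bounding a Gram matrix by diagonal dominance is standard, see Kunis and Potts \cite{KP}, and Ingham inequalities are applied to Prony's method in \cite{KMPO}. Squares of Lagrange polynomials appear in Hermite--Fej\'er interpolation. Squaring is also Varopoulos's way of passing from an $\ell^2$ bound to an $\ell^1$ bound on interpolating functions, see \cite[Ch.~VII]{G}, and $2-S$ is Newton's first approximation to $1/S$. To our knowledge, the formula for $p_\alpha$ and its use as a certificate are new.

\section{General model and notation}

We keep the setting of \cite{DM}, but write $\rho(u,v)=|\arccos u-\arccos v|$ for the distance on $[-1,1]$. The target is
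\[
\mbf x=\sum_{i=1}^s a_i\delta_{t_i},\qquad a_i\in\R,
\]
where $\mbf T=\{t_1,\dots,t_s\}$ consists of $s\ge1$ distinct points of $[-1,1]$. Let $\varphi_0=1$ and $\varphi_k(\cos\theta)=\sqrt2\cos k\theta$ for $k\ge1$. These polynomials are orthonormal for the probability measure $\pi^{-1}(1-t^2)^{-1/2}\dd t$. For a finite signed measure $\mu$ on $[-1,1]$, put $c_k(\mu)=\int\varphi_k\dd\mu$ and $\mbf c(\mu)=(c_k(\mu))_{k=0}^m$. Given an integer $d$ with $-1\le d\le m$, the data are
\begin{equation}\label{eq:obs}
\mbf y=\mbf c(\mbf x)+\mbf e,\qquad \mbf e=(\varepsilon_k)_{k=0}^m,
\end{equation}
where $\varepsilon_k=0$ for $k\le d$ and the remaining $\varepsilon_k$ are independent $\mathcal N(0,\sigma^2)$ variables.

\subsection{An L1-minimization procedure}

Let $\mbf C_d(\mbf x)$ be the set of finite signed measures $\mu$ with $c_k(\mu)=c_k(\mbf x)$ for $0\le k\le d$. For $\lambda>0$, the estimator is
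\begin{equation}\label{eq:blasso}
\hat{\mbf x}\in\arg\min_{\mu\in\mbf C_d(\mbf x)}\ \frac12\lVert\mbf c(\mu)-\mbf y\rVert_2^2+\lambda\TV{\mu}.
\end{equation}

\subsection{Contribution}

\begin{defn}[Minimum separation]
With the convention $\min\emptyset=+\infty$, set
\[
\Delta(\mbf T)=\min_{i\ne j}\min\{\rho(t_i,t_j),\,\pi-\rho(t_i,t_j)\},\qquad
\epsilon(\mbf T)=\min_{t_i\ne\pm1}\min\{\rho(t_i,1),\,\rho(t_i,-1)\}.
\]
\end{defn}

\noindent
Throughout, $c_0=1.0361$ and
\[
w(t)=\min\Big\{m^2\min_i\rho(t,t_i)^2,\ c_0^2\Big\},\qquad I_i=\{t:\rho(t,t_i)\le c_0/m\}.
\]

\begin{thm}\label{thm:main}
Let $m\ge5$, $\eta>0$ and
\[
\lambda_0=2\sigma\big[2(1+\eta)(m-d)\log(5(m+d+1))\big]^{1/2}.
\]
Suppose that
\begin{equation}\label{eq:sep}
\min\{\Delta(\mbf T),\,2\epsilon(\mbf T)\}\ge\frac{5\pi}m .
\end{equation}
On an event of probability greater than $1-[5(m+d)]^{-\eta}$, for every $\lambda\ge\lambda_0$, the program \eqref{eq:blasso} has a finitely supported solution, and each such solution $\hat{\mbf x}=\sum_{k=1}^{\hat s}\hat a_k\delta_{\hat t_k}$ satisfies:
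\begin{enumerate}[(i)]
\item Global control: $\displaystyle\sum_{k=1}^{\hat s}|\hat a_k|\,w(\hat t_k)\le c_1\lambda$.
\item Local control: $\displaystyle\Big|a_i-\sum_{k:\,\hat t_k\in I_i}\hat a_k\Big|\le c_2\lambda$ for $i=1,\dots,s$.
\item Large spike localization: whenever $|a_i|>c_2\lambda$, some $\hat t\in\operatorname{Supp}(\hat{\mbf x})$ satisfies
\[
\rho(t_i,\hat t)\le\Big[\frac{c_1\lambda}{|a_i|-c_2\lambda}\Big]^{1/2}\frac1m .
\]
\end{enumerate}
Here $c_1=171$ and $c_2=174$.
\end{thm}

\noindent
The three conclusions remain true when $c_1$ and $c_2$ are increased. Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{DM}, where $m\ge128$, $c_1=235.85$ and $c_2=220.72$.

The proof rests on two lemmas. For $\theta$ on the circle $\R/2\pi\Z$, we write $|\theta|\in[0,\pi]$ for its distance to $0$.

\begin{lem}[Lagrange polynomials]\label{lem:lagrange}
Let $m\ge5$, and let $X$ be a non-empty subset of the circle whose points are at mutual distances at least $5\pi/m$. There are real trigonometric polynomials $(\ell_\alpha)_{\alpha\in X}$ of degree at most $m/4$ such that
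\[
\ell_\alpha(\beta)=\ind_{\{\alpha=\beta\}}\quad(\alpha,\beta\in X),\qquad S:=\sum_{\alpha\in X}\ell_\alpha^2\le2 .
\]
\end{lem}

\begin{proof}
Consider Ingham's kernel
\[
\kappa(u)=\frac12\int_{-\pi/2}^{\pi/2}e^{iu\xi}\cos\xi\dd\xi=\frac{\cos(\pi u/2)}{1-u^2},\qquad\kappa(0)=1 .
\]
It is continuous and $O(u^{-2})$, so Poisson summation gives
\[
K(\theta):=\sum_{r\in\Z}\kappa\Big(\frac{m\theta}{2\pi}+mr\Big)=\sum_{|k|\le m/4}\gamma_ke^{ik\theta},
\qquad\gamma_k=\frac\pi m\cos\frac{2\pi k}m\ge0 .
\]
Fix $\alpha\in X$. The set $U=\{\frac m{2\pi}(\beta-\alpha)+mr:\beta\in X,\ r\in\Z\}$ contains $0$ and has gaps at least $5/2$, so its $n$-th point on either side of $0$ has modulus at least $5n/2$. We have $|\kappa(u)|\le1/7$ for $|u|\ge5/2$. Indeed, on $[5/2,3]$ the numerator is at most $\sqrt2/2<3/4$ in modulus and $u^2-1\ge21/4$, while $u^2-1\ge8$ beyond $3$. For $n\ge2$ we use $(5n/2)^2-1\ge\frac{25}4(n^2-\frac14)$ and the telescoping sum $\sum_{n\ge2}(n^2-\frac14)^{-1}=\frac23$. This gives
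\[
\frac12K(0)-\sum_{\beta\ne\alpha}|K(\beta-\alpha)|\ \ge\ \frac12-\sum_{u\in U\setminus\{0\}}|\kappa(u)|\ \ge\ \frac12-2\Big(\frac17+\frac4{25}\cdot\frac23\Big)=\frac12-\frac{262}{525}>0 .
\]
By diagonal dominance, all eigenvalues of the symmetric matrix $G=(K(\beta-\alpha))_{\alpha,\beta\in X}$ are at least $\frac12K(0)>0$. Define the vector $\ell=(\ell_\alpha)_{\alpha\in X}$ by
\[
G\,\ell(\theta)=\big(K(\theta-\alpha)\big)_{\alpha\in X}.
\]
At $\theta=\beta\in X$ the right side is the column of $G$ with index $\beta$, so $\ell_\alpha(\beta)=\ind_{\{\alpha=\beta\}}$. Finally, expanding the square,
\[
0\le\sum_k\gamma_k\Big|e^{ik\theta}-\sum_\alpha\ell_\alpha(\theta)e^{ik\alpha}\Big|^2=K(0)-\ell(\theta)^{\top}G\,\ell(\theta)\le K(0)\Big(1-\frac{S(\theta)}2\Big).\qedhere
\]
\end{proof}

\begin{lem}[Dual certificates]\label{lem:cert}
Let $m\ge5$ and assume \eqref{eq:sep}. There are real algebraic polynomials $q_1,\dots,q_s$ of degree at most $m$ such that, on $[-1,1]$,
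\[
\textup{(a)}\ \ q_i(t_j)=\ind_{\{i=j\}},\qquad
\textup{(b)}\ \ \sum_{i=1}^s|q_i|\le1-\frac w{152},\qquad
\textup{(c)}\ \ |q_i-\ind_{I_i}|\le w .
\]
\end{lem}

\begin{proof}
\emph{The polynomial $\psi$.} Let $N=2\lfloor m/2\rfloor+1\ge m$, and put
\[
D(\theta)=\frac1N\sum_{|k|\le m/2}\cos k\theta=\frac{\sin(N\theta/2)}{N\sin(\theta/2)},\qquad\psi=\frac{1-D}4 .
\]
Then $\psi(0)=0$, and we claim that
\begin{equation}\label{eq:psi}
\frac{\min\{m^2|\theta|^2,c_0^2\}}{150}\le\psi(\theta)\le\frac38 .
\end{equation}
For $|\theta|\le4/m$, the inequality $1-\cos v\ge v^2/3$, valid for $|v|\le2$, gives $\psi(\theta)\ge(N^2-1)|\theta|^2/144\ge m^2|\theta|^2/150$, as $m\ge5$. For $|\theta|\ge4/m$, the bound $|D(\theta)|\le\pi/(N|\theta|)$ gives $\psi(\theta)\ge(1-\pi/4)/4>c_0^2/150$. The same bound gives $D\ge-1/2$, since $D(\theta)<0$ forces $|\theta|>2\pi/N$. This proves \eqref{eq:psi}.

\medskip\noindent\emph{The certificates.} Let $X=\{\alpha\in\R/2\pi\Z:\cos\alpha\in\mbf T\}$. Since $\arccos(\cos\theta)=|\theta|$, we always have
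\begin{equation}\label{eq:dist}
|\theta-\alpha|\ge\rho(\cos\theta,\cos\alpha).
\end{equation}
Thus two points of $X$ with different cosines are at distance at least $\Delta(\mbf T)$. Two distinct points $\pm\alpha$ of $X$ are at distance at least $2\epsilon(\mbf T)$. So Lemma~\ref{lem:lagrange} applies, and we set
\[
p_\alpha(\theta)=\ell_\alpha(\theta)^2\big(2-S(\theta)-\psi(\theta-\alpha)\big),\qquad\alpha\in X .
\]
This polynomial has degree at most $m/2+m/2=m$. As $S=1$ on $X$, it equals $1$ at $\alpha$, and it vanishes with its derivative at the other points of $X$.

Fix $\theta$, and abbreviate $S=S(\theta)$ and $w=w(\cos\theta)$. By \eqref{eq:psi}, \eqref{eq:dist} and $S\le2$, the last factor of every $p_\alpha(\theta)$ lies between $-3/8$ and $2-S-w/150$. Hence
\begin{equation}\label{eq:key}
\sum_{\alpha\in X}|p_\alpha(\theta)|\le\max\Big\{\frac{3S}8,\ S\Big(2-\frac w{150}-S\Big)\Big\}\le\max\Big\{\frac34,\ \Big(1-\frac w{300}\Big)^2\Big\}\le1-\frac w{152},
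\end{equation}
where the last step uses $0\le w\le2$.

\medskip\noindent\emph{Back to the interval.} The function
\[
g_i(\theta)=\frac12\sum_{\alpha:\,\cos\alpha=t_i}\big(p_\alpha(\theta)+p_\alpha(-\theta)\big)
\]
is an even trigonometric polynomial of degree at most $m$. So $g_i(\theta)=q_i(\cos\theta)$ for an algebraic polynomial $q_i$ of degree at most $m$. Property (a) is clear, and (b) follows from \eqref{eq:key}.

For (c), note that $|g_i|\le1$. Bernstein's inequality states that $\lVert g'\rVert_\infty\le m\lVert g\rVert_\infty$ for every trigonometric polynomial $g$ of degree at most $m$ \cite[Ch.~X]{Z}, so $|g_i''|\le m^2$. Also $g_i'$ vanishes at each $\arccos t_j$: this point is a maximum if $j=i$, and a multiple zero otherwise. By \eqref{eq:sep} the intervals $I_j$ are disjoint, and $w(t)=m^2\rho(t,t_j)^2$ on $I_j$. Taylor's formula therefore gives $|q_i-\ind_{I_i}|\le w/2$ on each $I_j$. Outside these intervals, $|q_i|\le1\le c_0^2=w$.
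\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A union bound shows that $\lVert\mbf e\rVert_2\le\lambda_0/2$ with the stated probability (Appendix~\ref{app:noise}), and we work on this event. A finitely supported solution always exists (Appendix~\ref{app:exist}). Let $\hat{\mbf x}$ be one, and put
\[
\mbf z=\mbf c(\hat{\mbf x})-\mbf c(\mbf x),\qquad E=\int w\dd|\hat{\mbf x}|=\sum_k|\hat a_k|\,w(\hat t_k).
\]
If $q=\sum_{k=0}^mb_k\varphi_k$ satisfies $|q|\le1$ on $[-1,1]$, then $\sum_kb_k^2\le1$ by orthonormality, and so
\begin{equation}\label{eq:cs}
\Big|\int q\dd(\hat{\mbf x}-\mbf x)\Big|\le\lVert\mbf z\rVert_2 .
\end{equation}
Take $q=\sum_i\operatorname{sign}(a_i)\,q_i$. Properties (a) and (b) give
\[
\TV{\mbf x}=\int q\dd\mbf x\le\int q\dd\hat{\mbf x}+\lVert\mbf z\rVert_2\le\TV{\hat{\mbf x}}-\frac E{152}+\lVert\mbf z\rVert_2 .
\]
On the other hand, $\mbf x$ is feasible in \eqref{eq:blasso}, so
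\[
\frac12\lVert\mbf z-\mbf e\rVert_2^2+\lambda\TV{\hat{\mbf x}}\le\frac12\lVert\mbf e\rVert_2^2+\lambda\TV{\mbf x}.
\]
Together, these two inequalities yield
\[
\frac12\lVert\mbf z\rVert_2^2+\frac{\lambda E}{152}\le\big(\lambda+\lVert\mbf e\rVert_2\big)\lVert\mbf z\rVert_2\le\frac32\lambda\lVert\mbf z\rVert_2 .
\]
It follows that $\lVert\mbf z\rVert_2\le3\lambda$. Since $\frac32\lambda r-\frac12r^2\le\frac98\lambda^2$ for all $r$, it also follows that $E\le152\cdot\frac98\lambda=171\lambda$, which is (i).

Next, $a_i=\int q_i\dd\mbf x$. By \eqref{eq:cs} and property (c),
\[
|a_i-\hat{\mbf x}(I_i)|\le\Big|\int q_i\dd(\mbf x-\hat{\mbf x})\Big|+\int|q_i-\ind_{I_i}|\dd|\hat{\mbf x}|\le\lVert\mbf z\rVert_2+E\le174\lambda,
\]
which is (ii).

Finally, let $|a_i|>c_2\lambda$. By (ii), $|\hat{\mbf x}|(I_i)\ge|a_i|-c_2\lambda>0$. If $\hat t$ is an atom of $\hat{\mbf x}$ closest to $t_i$, then
\[
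m^2\rho(t_i,\hat t)^2\,(|a_i|-c_2\lambda)\le\int_{I_i}w\dd|\hat{\mbf x}|\le c_1\lambda,
\]
which is (iii).
\end{proof}

\section{Non-uniform spline reconstruction}

For completeness we derive the application to splines, as in \cite{DM}.

\subsection{Notations}

Let $m>d\ge0$, and let $\mbf f$ be a spline of degree $d$ with interior knots $-1<t_1<\dots<t_s<1$, where $s\ge1$. Its distributional derivative of order $d+1$ is $\mbf x=\sum_ia_i\delta_{t_i}$, where $a_i$ is the jump of $\mbf f^{(d)}$ at $t_i$. The boundary data are $\mbf b=(\mbf f^{(l)}(\pm1))_{0\le l\le d}$. Writing $\langle f,g\rangle=\int_{-1}^1fg\dd t$ and integrating by parts $d+1$ times, we get
\begin{equation}\label{eq:parts}
c_k(\mbf x)=B_k+(-1)^{d+1}\langle\mbf f,\varphi_k^{(d+1)}\rangle,\qquad
B_k=\sum_{l=0}^d(-1)^l\big[\mbf f^{(d-l)}\varphi_k^{(l)}\big]_{-1}^1 .
\end{equation}
The numbers $B_k$ depend only on $\mbf b$, and the inner product vanishes for $k\le d$.

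\subsection{Observation of a random perturbation}

\begin{Assumption}\label{ass}
We know $\mbf b$ and a random polynomial $P$ of degree at most $m-d-1$ such that the variables $\langle P-\mbf f,\varphi_k^{(d+1)}\rangle$, $d<k\le m$, are independent with law $\mathcal N(0,\sigma^2)$.
\end{Assumption}

\subsection{Algorithm and main theorem}

Given $\eta>0$, the algorithm of \cite{DM} has three steps.
\begin{enumerate}
\item Form $y_k=B_k+(-1)^{d+1}\langle P,\varphi_k^{(d+1)}\rangle$ for $0\le k\le m$.
\item Find a finitely supported solution $\hat{\mbf x}$ of \eqref{eq:blasso} with $\lambda=2\lambda_0$.
\item Integrate $\hat{\mbf x}$ $d+1$ times, starting from the boundary data at $-1$, to obtain a spline $\hat{\mbf f}$.
\end{enumerate}
The atoms $\hat t_k$ of $\hat{\mbf x}$ are the knots of $\hat{\mbf f}$, and the weights $\hat a_k$ are the jumps of $\hat{\mbf f}^{(d)}$. An atom at $\pm1$ is read as a jump between the boundary value and the adjacent piece. By Taylor's formula, the constraint $\hat{\mbf x}\in\mbf C_d(\mbf x)$ makes $\hat{\mbf f}$ match the boundary data at $1$ as well.

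\begin{thm}\label{thm:spline}
Suppose that Assumption~\ref{ass} holds and that the interior knots $\mbf T=\{t_1,\dots,t_s\}$ satisfy \eqref{eq:sep}. With probability greater than $1-[5(m+d)]^{-\eta}$, the knots and jumps of every output $\hat{\mbf f}$ satisfy conclusions (i)--(iii) of Theorem~\ref{thm:main}.
\end{thm}

\begin{proof}
Since $\epsilon(\mbf T)\le\pi/2$, condition \eqref{eq:sep} forces $m\ge5$. By \eqref{eq:parts} and Assumption~\ref{ass}, the vector $\mbf y$ has the form \eqref{eq:obs}. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
In \cite[Theorem~2]{DM} the points $\pm1$ are included in $\mbf T$. Read literally this gives $\Delta(\mbf T)=0$, so we have imposed \eqref{eq:sep} on the interior knots only. Adding $\pm1$ to $\mbf T$ in the conclusion would only decrease $w$.
\end{rem}

\appendix

\section{The size of the noise}\label{app:noise}

Let $n=m-d$ and $M=5(m+d+1)$, so that $n\le M$. If $\lVert\mbf e\rVert_2>\lambda_0/2$, then one of the $n$ noisy coordinates exceeds $\sigma[2(1+\eta)\log M]^{1/2}$ in modulus. A standard normal variable $Z$ satisfies $\mathbb P(|Z|>u)\le e^{-u^2/2}$ for $u\ge0$. Therefore
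\[
\mathbb P\big(\lVert\mbf e\rVert_2>\lambda_0/2\big)\le nM^{-1-\eta}\le M^{-\eta}<[5(m+d)]^{-\eta}.
\]

\section{Existence of a discrete solution}\label{app:exist}

The set $\mbf C_d(\mbf x)$ is non-empty and weak-$*$ closed. The objective in \eqref{eq:blasso} is weak-$*$ lower semicontinuous and has bounded sublevel sets. By the Banach--Alaoglu theorem it has a minimizer $\mu$, and there is nothing more to prove if $\mu=0$. Otherwise, $\mbf c(\mu)/\TV{\mu}$ is the mean of a probability measure on the compact set $\{\pm\mbf c(\delta_t):t\in[-1,1]\}\subset\R^{m+1}$, so it lies in the convex hull of this set. By Carath\'eodory's theorem it is a convex combination of at most $m+2$ points of the set. This gives a measure $\hat{\mbf x}$ with at most $m+2$ atoms such that $\mbf c(\hat{\mbf x})=\mbf c(\mu)$ and $\TV{\hat{\mbf x}}\le\TV{\mu}$. It is feasible, and hence also a minimizer.

\end{document}
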